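# Sample Exponents for the Rényi Entropy Rate of Markov Chains with Bounded Transition Probabilities

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Rényi entropy rate is a standard measure of the unpredictability of a source with memory. For rapidly mixing Markov chains on $K$ states, Obremski and Skorski (ISIT'20) proved that estimating it takes $\Omega(K^{2-1/\alpha})$ samples. They also showed that the plug-in estimator needs $\tilde O(K^2)$ samples when all transition probabilities are $\Omega(1/K)$, and asked whether it can be improved. We answer this for every fixed order $1<\alpha<\infty$ and chains with transition probabilities in $[a/K,b/K]$, where $0<a<1$ is constant.**

**For constant $b>1$, the exponent of $K$ in the sample complexity depends on the accuracy $\varepsilon$. Letting first $K\to\infty$ and then $\varepsilon\to0$, it equals**
$$2-\frac1\alpha-(1+o(1))\frac{\log\log(1/\varepsilon)}{2\alpha\log(1/\varepsilon)}$$
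**for integer $\alpha$, and $2-\Theta(1/\log(1/\varepsilon))$, with an explicit constant, for non-integer $\alpha$. For $b=K^s$ with $0<s\le1$ and small fixed $\varepsilon$, it equals $\min\{2,\max\{2-1/\alpha,\ 2-2/\alpha+2s\}\}$ for integer $\alpha$, and $2$ otherwise.**

**The main lower bound hides a majority-driven shift register in the transition matrix. The matching upper bound comes from Hadamard's determinant inequality.**

***Index Terms*—Sample Complexity, Markov Chains, Rényi Entropy, Perron Root**

## I. Introduction

Rényi entropies quantify how hard a source is to guess and how much randomness can be extracted from it. In practice they must be estimated from data, which is often dependent. Markov chains are the simplest model of this situation.

Kamath and Verdú [7] gave finite-sample guarantees for reversible chains and showed that some mixing assumption is necessary. Han et al. [5] proved that the Shannon entropy rate of reversible chains needs $\Theta(K^2/\log K)$ samples over a wide range of relaxation times.

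The closest work to ours is by Obremski and Skorski [11]. Their lower bound $\Omega(K^{2-1/\alpha})$ compares the uniform chain with a chain in which one transition is about $K^{1/\alpha}$ times more likely than the others. Their upper bound $\tilde O(K^2)$ assumes transition probabilities $\Omega(1/K)$. We keep this assumption and show that the true exponent depends on how large a single transition probability may be.

### A. The Iid Case

Table I recalls the results for independent samples from an arbitrary distribution. The exponent of $K$ is the same at every small fixed accuracy.

| Order | Sample complexity |
|---|---|
| integer $\alpha\ge2$ | $\Theta(K^{1-1/\alpha})$ [1] |
| non-integer $\alpha>1$ | $\Theta(K/\log K)$ [1], [16] |

TABLE I: Iid samples, small fixed additive error.

### B. Results and Techniques

Fix $1<\alpha<\infty$ and $0<a<1$. For $b>1$, let $\mathcal M_K(a,b)$ be the set of $K\times K$ stochastic matrices with entries in $[a/K,b/K]$. These chains need not be reversible. Their stationary masses are at least $a/K$, and after $t$ steps they are within $(1-a)^t$ of stationarity.

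We observe a stationary path $X_0,\dots,X_n$. An estimator *has accuracy $\varepsilon$* if, for every chain in the class, it is within $\varepsilon$ of the entropy rate with probability at least $2/3$. Let $\mathrm{err}(K,n)$ be the infimum of achievable accuracies, and let $n^*(K,\varepsilon)$ be the least $n$ at which accuracy $\varepsilon$ is achievable. Our upper bounds also hold for any starting distribution.

**Theorem 1** (Integer Orders). *Fix an integer $\alpha\ge2$ and $0<a<1<b$, and put $\beta_\ell=2-\frac1\alpha-\frac1{\alpha\ell}$. There are $c,C>0$, depending only on $\alpha,a,b$, such that for every fixed integer $\ell\ge2$, as $K\to\infty$:*

*a) if $n=o(K^{\beta_\ell})$, then $\liminf \mathrm{err}(K,n)\ge(c/\sqrt\ell)^\ell$;*

*b) if $n=\omega(K^{\beta_\ell})$, then $\limsup \mathrm{err}(K,n)\le(C/\sqrt\ell)^\ell$.*

For collision entropy the exponents $\beta_\ell$ are $\frac54,\frac43,\frac{11}8,\dots$. They increase to the exponent $\frac32$ of [11].

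**Theorem 2** (Non-Integer Orders). *Fix a non-integer $\alpha>1$ and $0<a<1<b$, and put $q=\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a}$. There are $c,C>0$ and $d_0\ge3$, depending only on $\alpha,a,b$, such that for every fixed integer $d\ge d_0$, as $K\to\infty$:*

*a) if $n=o(K^{2-2/d})$, then $\liminf \mathrm{err}(K,n)\ge c\,d^{-\alpha-1}q^d$;*

*b) if $n=\omega(K^{2-2/d})$, then $\limsup \mathrm{err}(K,n)\le C\,d^{-\alpha-1}q^d$.*

Solving these bounds for $\ell$ and $d$ gives $\ell\sim2\log(1/\varepsilon)/\log\log(1/\varepsilon)$ and $d\sim\log(1/\varepsilon)/\log(1/q)$, whatever the values of $c$ and $C$. This yields the following.

**Corollary 1.** *Fix $\alpha>1$ and $0<a<1<b$. As $\varepsilon\to0$, both the lower and the upper limit over $K\to\infty$ of $\log_K n^*(K,\varepsilon)$ are*
$$2-\frac1\alpha-(1+o(1))\frac{\log\log(1/\varepsilon)}{2\alpha\log(1/\varepsilon)}\quad(\alpha\in\mathbb N),\qquad 2-(2+o(1))\frac{\log(1/q)}{\log(1/\varepsilon)}\quad(\alpha\notin\mathbb N).$$

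Thus for constant $b$ every fixed accuracy is reached with polynomially fewer than $K^2$ samples. This changes when $b$ grows.

**Theorem 3** (Large Transition Probabilities). *Fix $\alpha>1$ and $0<a<1$. There is $\varepsilon_0>0$ such that, for fixed $0<\varepsilon<\varepsilon_0$ and $b=K^s$ with fixed $0<s\le1$, we have $n^*(K,\varepsilon)=K^{\beta+o(1)}$ with $\beta$ as in Table II.*

| Order | Range of $s$ | Exponent $\beta$ |
|---|---|---|
| integer | $0<s\le\frac1{2\alpha}$ | $2-\frac1\alpha$ |
| integer | $\frac1{2\alpha}\le s\le\frac1\alpha$ | $2-\frac2\alpha+2s$ |
| integer | $\frac1\alpha\le s\le1$ | $2$ |
| non-integer | $0<s\le1$ | $2$ |

TABLE II: Sample exponents on $\mathcal M_K(a,K^s)$.

At $s=1$ the upper constraint is void, and we recover the class on which [11] analyzes the plug-in estimator. There the lower bound of [11] rises to $K^{2-o(1)}$, so the plug-in exponent is optimal.

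The proofs use three main ideas.

- We construct two random chains whose difference shows only in a connected set of at least $\ell$ collisions. Majority maximizes the first-level Fourier sum among bounded functions, and using it makes the entropy gap $(c/\sqrt\ell)^\ell$.
- We prove that the first $\ell$ walk sums of a positive matrix with comparable entries determine its Perron root to relative error $(C/\sqrt\ell)^\ell$. No symmetry is needed.
- We amplify a small hidden block of transitions by placing it on a cycle of heavy blocks.

Several tools are borrowed. The reduction to Poisson counts follows [3], [5], and the moment matching follows [1], [5], [16], [17]. The comparison with an erasure model is in the spirit of information percolation [12]. Unbiased estimates of matrix powers appear in [2], [8], [9], and Kong and Valiant [10] obtained accuracy-dependent exponents from such estimates in linear regression. The use of Hadamard's inequality goes back to Fredholm [4].

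## II. Preliminaries

### A. Notation

Logarithms are natural. We write $\mathbf 1$ for the vector of ones, $\rho$ for the spectral radius, and $M^{\diamond\alpha}$ for the entrywise power. Put $a'=a^\alpha$ and $b'=b^\alpha$.

In the proofs of Theorems 1 and 2, the constants $c,C$ depend only on $\alpha,a,b$ and may change from line to line. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $K\to\infty$ and may depend on all fixed parameters. "Whp" means with probability $1-o(1)$.

### B. Entropy Rates

The entropy rate is $\mathbf H_\alpha(M)=\frac1{1-\alpha}\log\rho(M^{\diamond\alpha})$ [13]. With $W=KM$ this reads
$$\mathbf H_\alpha(M)=\log K-\frac{\log\rho(A)}{\alpha-1},\qquad A=\frac1KW^{\diamond\alpha}.\tag{1}$$
So it suffices to study $\log\rho(A)$. By Jensen's inequality, every row sum of $A$ is at least 1.

On nonnegative matrices, $\rho$ is monotone in the entries. For any positive vector $v$, it lies between the least and the greatest of the ratios $(Av)_i/v_i$ (the Collatz–Wielandt bounds).

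Let $\mathcal A$ be the set of all $K\times K$ matrices, over all $K$, with entries in $[a'/K,b'/K]$. For $A\in\mathcal A$ we have $a'\le\rho(A)\le b'$, and any two entries of a Perron vector have ratio at most $b'/a'$. Hence the *walk sums* $m_k(A)=\frac1K\mathbf 1^TA^k\mathbf 1$ satisfy
$$\frac{a'}{b'}\rho(A)^k\le m_k(A)\le\frac{b'}{a'}\rho(A)^k.\tag{2}$$

### C. Positive Matrices

Hilbert's projective metric on positive vectors is $d_H(x,y)=\log\max_{i,j}\frac{x_iy_j}{x_jy_i}$.

**Lemma 1** (Birkhoff, Hopf [6], [14]). *Let $A\in\mathcal A$ and $\theta=\frac{b'-a'}{b'+a'}$. Then $d_H(Ax,Ay)\le\theta\, d_H(x,y)$. Every eigenvalue other than the simple eigenvalue $\rho(A)$ has modulus at most $\theta\rho(A)$.*

### D. Poisson Samples

A *Poisson sample* of a positive matrix $W$ at rate $\lambda$ consists of independent counts $N_{ij}\sim\mathrm{Poi}(\lambda W_{ij})$. For $N\sim\mathrm{Poi}(\lambda w)$, the variable $Y_k=\lambda^{-k}N(N-1)\cdots(N-k+1)$ satisfies
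$$\mathbb EY_k=w^k,\qquad \mathbb EY_k^2=w^{2k}\sum_{r=0}^k\binom kr^2r!\,(\lambda w)^{-r}.\tag{3}$$

Write $\mathrm{Poi}(\lambda\nu)$ for the mixture in which $w\sim\nu$. Suppose $\nu_0,\nu_1$ are laws on a fixed interval $[0,w_*]$ with equal moments of all orders below $d$. Expanding the Poisson probabilities in powers of $\lambda$ gives, for $\lambda\le1$,
$$d_{\rm TV}\big(\mathrm{Poi}(\lambda\nu_0),\mathrm{Poi}(\lambda\nu_1)\big)\le\sum_{j\ge d}\frac{(2\lambda w_*)^j}{j!}=O(\lambda^d).\tag{4}$$

### E. Polynomial Approximation

The *divided difference* on distinct nodes $w_0,\dots,w_k$ is the signed measure with mass $1/\prod_{i\ne j}(w_j-w_i)$ at $w_j$. It annihilates polynomials of degree below $k$ and gives $w^k$ the value 1.

Let $\mathcal E_d$ be the error of best uniform approximation of $w^\alpha$ on $[a,b]$ by polynomials of degree at most $d$. By duality [17], there are two laws on $[a,b]$ with equal moments up to order $d$ whose $\alpha$-th moments differ by $2\mathcal E_d$.

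**Lemma 2** (Bernstein, see [15]). *For non-integer $\alpha$ and all large $d$, we have $c\,d^{-\alpha-1}q^d\le\mathcal E_d\le C\,d^{-\alpha-1}q^d$.*

*Proof.* Parametrize $[a,b]$ by $w=\kappa|1-qe^{i\phi}|^2$, where $\kappa=a/(1-q)^2$. Put $c_j=(-1)^j\binom\alpha j$. By dominated convergence, the $k$-th Fourier coefficient of $w^\alpha$ is
$$f_k=\kappa^\alpha q^k\sum_{j\ge0}c_{k+j}c_jq^{2j}\sim\kappa^\alpha(1-q^2)^\alpha c_kq^k .$$
Now use $|c_k|\sim k^{-\alpha-1}/|\Gamma(-\alpha)|$ and $|f_{d+1}|\le\mathcal E_d\le2\sum_{k>d}|f_k|$. □

## III. Results and Proofs

### A. Sample Paths and Le Cam's Method

**Lemma 3** (Simulation). *Let $n/(K\log K)\to\infty$. Both of the following can be done without knowing the matrix, with total variation error $o(1)$ uniformly over the matrices concerned.*

*a) From a path of length $n$ of $M\in\mathcal M_K(a,K)$, generate $L$ independent Poisson samples of $KM$ at rate $an/(4LK^2)$.*

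*b) Let $W$ have row averages at least $1/2$. Suppose that its row normalization $M$ lies in $\mathcal M_K(a,K)$ and that $M^4$ has entries at most $C_0/K$, for a constant $C_0$. From a Poisson sample of $W$ at rate $16C_0n/K^2$, generate a stationary path of $M$ of length $n$.*

*Proof.* Realize the chain by giving each state $i$ an infinite iid list of successors drawn from row $i$. Each visit to $i$ uses the next entry of its list [3].

a) Each step enters a given state with conditional probability at least $a/K$. By Chernoff's bound, whp the path reveals at least $an/(2K)$ entries of every list. Keep an independent $\mathrm{Poi}(an/(4K))$ number of initial entries from each list. Whp all of them have been revealed. Assign them uniformly at random to $L$ groups and count.

b) List each $j$ exactly $N_{ij}$ times, in random order. This gives a Poisson number of iid successors of $i$, with mean at least $8C_0n/K$. Run the chain from state 1 for $2n$ steps and discard the first $n$. The remaining path is within $(1-a)^n$ of a stationary one.

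Within each residue class of times modulo 4, the number of visits to a state is dominated by $1+\mathrm{Bin}(\lceil n/2\rceil,C_0/K)$. So whp no state is visited more than $4C_0n/K$ times, and no list runs out. □

**Lemma 4** (Le Cam's Method). *Let $n/(K\log K)\to\infty$. Consider two random positive matrices $W$, each of which satisfies the following whp:*

- *all row averages are $1+o(1)$;*
- *the row normalization $M$ lies in $\mathcal M_K(a,b)$, and $M^4$ has entries at most $C_0/K$;*
- *$\log\rho(W^{\diamond\alpha}/K)$ is within $o(1)$ of a deterministic value.*

*Suppose the two values differ by a constant $\gamma>0$. If the two laws of the Poisson sample at rate $16C_0n/K^2$ are at distance $o(1)$, then $\liminf\mathrm{err}(K,n)\ge\frac{\gamma}{2(\alpha-1)}$.*

*Proof.* By monotonicity, normalizing the rows changes $\log\rho$ by $o(1)$. By (1) and Lemma 3b, a more accurate estimator would identify each of the two laws with probability at least $2/3-o(1)$. This is impossible. □

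For constant $b$ we may take $C_0=b$. Since $\mathrm{err}(K,n)$ is nonincreasing in $n$ and all our exponents exceed 1, we may assume $n\ge K\log^2K$ in every lower bound.

### B. Construction of the Shift-Register Matrix

Let $\alpha\ge2$ be an integer. Let $\nu_0$ be uniform on $\alpha$ distinct points of $(a,\min\{b,2\})$ with mean 1, and let $\mu\ge1$ be its $\alpha$-th moment. Add a larger node $w$, let $\Delta$ be the divided difference on all $\alpha+1$ nodes, and put
$$\nu_1=\nu_0+h\Delta,\qquad h>0.\tag{5}$$
The moments of $\nu_0$ and $\nu_1$ agree below order $\alpha$, and the $\alpha$-th moment of $\nu_1$ is $\mu+h$.

The mass of $\Delta$ at $w$ is positive, and its other masses tend to 0 as $w\to\infty$. So $\nu_1$ is a probability law on $(a,b)$ in two situations:

- $b>1$ is given, $w<b$, and $h$ is small enough;
- $h$ is given, and $w<b$ are large enough constants.

Fix $\ell\ge2$, a function $g:\{\pm1\}^\ell\to[0,1]$ and a sign $\sigma$. A *label* is a vector $x\in\{\pm1\}^{\ell-1}$, always padded with $x_0=1$ and $x_\ell=\sigma$. For labels $x,y$ define
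$$z_k=x_{k-1}y_k\quad(1\le k\le\ell),\qquad G_\sigma(x,y)=g(z_1,\dots,z_\ell).$$
Thus $z$ records where $y$ agrees with the shift of $x$.

Give the states independent uniform labels $x(i)$. Given the labels, draw independent bits $\tau_{ij}$ with means $G_\sigma(x(i),x(j))$, and then independent entries $W_{ij}\sim\nu_{\tau_{ij}}$.

**Lemma 5** (Statistical Closeness). *If $K^{\ell+1}\lambda^{\alpha\ell}\to0$, then the laws of the Poisson sample of $W$ at rate $\lambda$ under $\sigma=+1$ and $\sigma=-1$ are at distance $o(1)$.*

*Proof.* Let $p$ be the distance between $\mathrm{Poi}(\lambda\nu_0)$ and $\mathrm{Poi}(\lambda\nu_1)$. By (4), $p=O(\lambda^\alpha)$. Write
$$\mathrm{Poi}(\lambda\nu_\tau)=(1-p)Q_*+pQ_\tau,\qquad \tau=0,1,$$
for some laws $Q_*,Q_0,Q_1$. We can therefore generate the counts as follows. Declare each ordered pair $(i,j)$ *open* with probability $p$, independently of everything else. Draw $N_{ij}$ from $Q_{\tau_{ij}}$ if the pair is open, and from $Q_*$ otherwise.

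Ignore directions for the moment, and count loops and antiparallel pairs as cycles. The hypothesis implies $Kp\to0$, so the expected number of open cycles is at most $\sum_{k\ge1}(2Kp)^k=o(1)$. The expected number of open trees with $\ell$ edges is $O(K^{\ell+1}p^\ell)=o(1)$. Whp, then, the open graph is a forest whose components have fewer than $\ell$ edges.

Condition on such a forest. There are heights $t(i)\in\{0,\dots,\ell-1\}$ with $t(j)=t(i)+1$ for every open pair $(i,j)$. For every state $i$, negate all coordinates $x_k(i)$ with $k>t(i)$, including the padding. This map has three properties.

- It preserves the uniform law of the labels.
- It fixes $x_0=1$ and negates $x_\ell=\sigma$.
- It preserves $x_{k-1}(i)x_k(j)$ on every open pair, because $k-1>t(i)$ is equivalent to $k>t(j)$.

So the bits on open pairs have the same joint law under both signs, and hence so do the counts. □

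**Lemma 6** (Spectral Radius). *Let $\rho_\sigma$ be the Perron root of the matrix $2^{1-\ell}(\mu+hG_\sigma(x,y))_{x,y}$. Whp, $\rho(W^{\diamond\alpha}/K)=\rho_\sigma+o(1)$ and all row averages of $W$ are $1+o(1)$.*

*Proof.* Let $u$ be a positive left eigenvector for $\rho_\sigma$. Given $x(j)$, the variables $u(x(i))W_{ij}^\alpha$ with $i\ne j$ are iid and bounded, with mean $\rho_\sigma u(x(j))$. By Hoeffding's inequality and a union bound, whp
$$\frac1K\sum_iu(x(i))W_{ij}^\alpha=(\rho_\sigma+o(1))\,u(x(j))\quad\text{for all }j.$$
The Collatz–Wielandt bounds give the first claim. The second follows in the same way, since $\nu_0$ and $\nu_1$ have mean 1. □

Both laws have compact support in $(a,b)$, so the normalized matrix lies in $\mathcal M_K(a,b)$ whp. Lemmas 4–6 now give
$$n=o(K^{\beta_\ell})\quad\Longrightarrow\quad\liminf\mathrm{err}(K,n)\ge\frac{|\log(\rho_+/\rho_-)|}{2(\alpha-1)}.\tag{6}$$

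### C. Entropy Rates

*1) Integer orders (Theorem 1a).* Fix an admissible $h\le1/2$ in (5), independent of $\ell$. Take $g=(1+f)/2$, where $f(z)=\mathrm{sgn}(z_1+\dots+z_\ell)$ and $\mathrm{sgn}\,0=0$. For uniform $z$ and every $k$,
$$\hat f:=\mathbb E[z_kf(z)]=\frac1\ell\,\mathbb E|z_1+\dots+z_\ell|\ge\frac1{\sqrt{3\ell}}.$$
The inequality is Hölder's, since the sum has second moment $\ell$ and fourth moment at most $3\ell^2$.

Fix $y$ and let $x$ be uniform. Then $z_1=y_1$ is fixed and $z_2,\dots,z_\ell$ are independent and uniform. The function $z_kf(z)$ is invariant under $z\mapsto-z$, so conditioning on $z_1$ does not change its mean. Since $x_{k-1}=z_ky_k$, we obtain
$$\mathbb E_x[x_{k-1}f(z)]=\hat f\,y_k\qquad(1\le k\le\ell).\tag{7}$$

Put $\bar\mu=\mu+h/2\ge1$ and $\eta=h\hat f/2\le1/4$. The equation
$$r=\bar\mu+\sigma\eta\,(\eta/r)^{\ell-1}\tag{8}$$
has a solution $r\in[\bar\mu-\frac14,\bar\mu+\frac14]$, because its right side maps this interval continuously into itself. As $\eta/r\le1/3$, the function $u(x)=\sum_{k=0}^{\ell-1}(\eta/r)^kx_k$ is positive. By (7) and (8),
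$$\mathbb E_x\big[u(x)(\mu+hG_\sigma(x,y))\big]=\bar\mu+\eta\sum_{k=1}^{\ell}(\eta/r)^{k-1}y_k=r\,u(y).$$
A positive eigenvector belongs to the Perron root, so $r=\rho_\sigma$. In particular $\rho_-<\bar\mu$, and
$$\log\frac{\rho_+}{\rho_-}\ge\frac{\rho_+-\bar\mu}{\rho_+}=\Big(\frac\eta{\rho_+}\Big)^\ell\ge\Big(\frac c{\sqrt\ell}\Big)^\ell .$$
Together with (6), this proves Theorem 1a. □

*2) Non-integer orders (Theorem 2a).* Take two laws on $[a,b]$ with equal moments below order $d$ and $\alpha$-th moments differing by $2\mathcal E_{d-1}$. Give each a small weight $\omega=\omega(a,b)$, and put the remaining mass at the point that makes the mean 1. This point is the same for both laws and lies in $[a,b]$ when $\omega$ is small.

Next apply a slight affine contraction towards 1. The resulting laws have compact support in $(a,b)$, mean 1, and equal moments below order $d$. Their $\alpha$-th moments lie in $[1,b']$ and differ by at least $\omega\mathcal E_{d-1}$.

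Let $W$ have iid entries from one of these laws. By Hoeffding's inequality applied to the rows, whp all row averages are $1+o(1)$ and $\rho(W^{\diamond\alpha}/K)$ is within $o(1)$ of the $\alpha$-th moment. By (4), the two Poisson samples are at distance $O(K^2\lambda^d)$. This is $o(1)$ when $n=o(K^{2-2/d})$. Lemmas 4 and 2 finish the proof. □

### D. Upper Bounds

We estimate walk sums by multiplying independent unbiased estimates of the matrix.

**Lemma 7** (Estimating Walk Sums). *Let $U^1,\dots,U^L$ be positive $K\times K$ matrices with row averages at least $1/2$. Suppose any two entries of one matrix have ratio at most $R$. Let $\hat U^t_{ij}$ be independent unbiased estimates of the entries, with*
$$\mathbb E(\hat U^t_{ij})^2\le(1+\eta)\big((U^t_{ij})^2+\Lambda_tU^t_{ij}\big),\qquad\eta,\Lambda_t\ge0.$$
*Put $Z=\mathbf 1^TU^1\cdots U^L\mathbf 1$ and $\hat Z=\mathbf 1^T\hat U^1\cdots\hat U^L\mathbf 1$. Then $\mathbb E\hat Z=Z$ and*
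$$\frac{\mathbb E\hat Z^2}{Z^2}\le\exp\Big(L\eta+\sum_{\mathcal I}\psi_{\mathcal I}\Big),\qquad\psi_{\mathcal I}=\frac{R^2}K\prod_{t\in\mathcal I}\frac{2\Lambda_t}K,$$
*where $\mathcal I$ ranges over the nonempty intervals in $\{1,\dots,L\}$.*

*Proof.* Unbiasedness follows from independence. Draw two independent walks $(i_0,\dots,i_L)$, each with probability proportional to $\prod_tU^t_{i_{t-1}i_t}$. Call their $t$-th edges $e_t$ and $e'_t$. Expanding the square gives
$$\frac{\mathbb E\hat Z^2}{Z^2}\le(1+\eta)^L\sum_{S\subseteq\{1,\dots,L\}}\mathbb E\prod_{t\in S}\frac{\Lambda_t\,1[e_t=e'_t]}{U^t(e_t)}.$$

Fix the first walk and split $S$ into maximal intervals. An interval $\mathcal I$ of length $k$ involves $k+1$ positions of the walk, and different intervals involve disjoint sets of positions.

Condition on the second walk at all positions not involved in $\mathcal I$. At most two edges join these positions to those of $\mathcal I$, and each distorts the probabilities by a factor at most $R$. So the two walks agree on $\mathcal I$ with conditional probability at most
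$$R^2\,\frac{\prod_{t\in\mathcal I}U^t(e_t)}{\mathbf 1^T\big(\prod_{t\in\mathcal I}U^t\big)\mathbf 1}\le R^2\,\frac{\prod_{t\in\mathcal I}U^t(e_t)}{K(K/2)^k}.$$
By the chain rule, the term of $S$ is at most the product of $\psi_{\mathcal I}$ over its maximal intervals. The sum over $S$ is therefore at most $\prod_{\mathcal I}(1+\psi_{\mathcal I})$. □

In the rest of this subsection $b$ and $L$ are constant, and we may assume $n\le K^2$. Lemma 3a supplies $L$ Poisson samples at a rate $\lambda\le1$ of order $n/K^2$. Suppose $U^t$ is a polynomial of degree at most $k$, positive on $[a,b]$, applied entrywise to $W$. Then (3) gives estimates as in Lemma 7 with $\eta=0$ and $\Lambda_t=O(\lambda^{-k})$.

*1) Integer orders (Theorem 1b).* The main step is to show that a few walk sums nearly determine the Perron root.

**Lemma 8** (Stability of the Perron Root). *Let $A,B\in\mathcal A$, possibly of different sizes, satisfy $|m_k(A)-m_k(B)|\le\zeta$ for $1\le k\le\ell$. Then*
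$$|\log\rho(A)-\log\rho(B)|\le(C/\sqrt\ell)^\ell+C_\ell\,\zeta,$$
*where $C_\ell$ depends only on $\ell,\alpha,a,b$.*

*Proof.* For $A$ of size $K$, define
$$D_A(z)=\det(I-zA),\qquad \tilde D_A(z)=\det\big(I-z(A-\tfrac1K\mathbf 1\mathbf 1^T)\big),\qquad F_A(z)=\sum_{k\ge0}m_k(A)z^k .$$
The rank-one determinant formula gives $\tilde D_A=D_A\cdot(1+zF_A)$ for $|z|<1/\rho(A)$. Hence, near 0,
$$\Phi:=\tilde D_AD_B-\tilde D_BD_A=z\,D_AD_B\,(F_A-F_B).\tag{9}$$
Assume $\rho(A)\ge\rho(B)$, and put $z_0=1/\rho(A)\in[1/b',1/a']$. We bound the polynomial $\Phi$ at $z_0$ from both sides.

*Upper bound.* In either determinant above, each row has squared norm at most $1+(2b'|z|+b'^2|z|^2)/K$. By Hadamard's inequality,
$$|D_A(z)|,\ |\tilde D_A(z)|\le\exp\big(b'|z|+b'^2|z|^2/2\big)\qquad(z\in\mathbb C),$$
and likewise for $B$. Cauchy's estimate on the circle $|z|=\sqrt k/b'$ bounds the $k$-th coefficient of $\Phi$ by $2(e^3b'/\sqrt k)^k$.

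Cauchy's estimate on the unit circle bounds all coefficients of $D_AD_B$ by $C$. So by (9), the coefficients of $\Phi$ of order at most $\ell$ are at most $C\ell\zeta$ in modulus. We sum the remaining terms using $(\ell+j)^{\ell+j}\ge\ell^\ell j^j$, and get
$$|\Phi(z_0)|\le C_\ell\,\zeta+(C/\sqrt\ell)^\ell.\tag{10}$$

*Lower bound.* Write $D_A(z)=(1-z\rho(A))\Pi_A(z)$, where $\Pi_A(z)=\prod(1-z\xi)$ runs over the other eigenvalues $\xi$, and do the same for $B$. For either matrix:

- $|z_0\xi|\le\theta$, by Lemma 1;
- $|\sum\xi|\le b'$, since the trace and the Perron root both lie in $[a',b']$;
- $\sum|\xi|^2\le b'^2$, since this sum is at most the squared Frobenius norm.

For $|w|\le\theta$ we have $\log|1-w|\ge-\mathrm{Re}\,w-|w|^2/(1-\theta)$. It follows that $|\Pi_A(z_0)|\ge c$ and $|\Pi_B(z_0)|\ge c$.

By (2), $(1-z\rho(A))F_A(z)\ge a'/b'$ for $0<z<z_0$. Therefore $|\tilde D_A(z)|\ge|\Pi_A(z)|\,za'/b'$ on this interval, and letting $z\uparrow z_0$ gives $|\tilde D_A(z_0)|\ge c$. Since $D_A(z_0)=0$,
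$$|\Phi(z_0)|=|\tilde D_A(z_0)|\,|\Pi_B(z_0)|\Big(1-\frac{\rho(B)}{\rho(A)}\Big)\ge c\log\frac{\rho(A)}{\rho(B)}.$$
The last step uses $\rho(A)/\rho(B)\le b'/a'$. Comparing with (10) proves the lemma. □

Now let $n=\omega(K^{\beta_\ell})$, so that $K^{\ell+1}\lambda^{\alpha\ell}\to\infty$. Apply Lemma 7 with $U^t=W^{\diamond\alpha}$, for each $L\le\ell$. An interval of length $k\le\ell$ has
$$\psi_{\mathcal I}=O\big(K^{-1}(K\lambda^\alpha)^{-k}\big)=O\big(K^{-1}+K^{-\ell-1}\lambda^{-\alpha\ell}\big)=o(1).$$
By Chebyshev's inequality, we obtain $m_1(A),\dots,m_\ell(A)$ whp with error $o(1)$.

The vectors $(m_1(B),\dots,m_\ell(B))$ with $B\in\mathcal A$ form a bounded set that does not depend on $K$. Fix finitely many matrices whose vectors form a $\zeta$-net of this set in the maximum norm. The estimator selects the matrix $B$ whose vector is nearest to the estimates, and substitutes $\rho(B)$ into (1).

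Whp the first $\ell$ walk sums of $B$ are within $3\zeta$ of those of $A$. Lemma 8, with $3C_\ell\zeta\le\ell^{-\ell/2}$, proves Theorem 1b. □

*2) Non-integer orders (Theorem 2b).* We use a polynomial of degree $d$ on one edge of the walk only. Half that degree suffices on the other edges.

Let $P$ and $Q$ be best approximations of $w^\alpha$ on $[a,b]$ of degrees at most $\lfloor d/2\rfloor$ and $d$, and put $\delta=\mathcal E_{\lfloor d/2\rfloor}$. By Lemma 2, for large $d$ we have $\delta\le a'/2$ and $\delta^2\le C\mathcal E_d$. The entrywise images $P(W)$ and $Q(W)$ then have entries in $[a'/2,2b']$ and row averages at least $1/2$.

Put $B=P(W)/K$ and $B'=Q(W)/K$. Choose $L\ge1$ with $\theta^L\le\delta$, and define
$$\tilde\rho=\frac{\mathbf 1^TB^LB'B^L\mathbf 1}{\mathbf 1^TB^{2L}\mathbf 1}.$$

We first show that $\tilde\rho$ is close to $\rho(A)$. Let $u$ and $v$ be $(B^T)^L\mathbf 1$ and $B^L\mathbf 1$, and let $u_A,v_A$ be the left and right Perron vectors of $A$. Scale all four to have average 1, so that their entries lie in $[c,C]$.

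For positive $x$ we have $d_H(Bx,Ax)\le C\delta$. By Lemma 1,
$$d_H(Bx,v_A)\le C\delta+\theta\,d_H(x,v_A).$$
Iterating gives $\|v-v_A\|_\infty\le C\delta$, and in the same way $\|u-u_A\|_\infty\le C\delta$. Hence
$$|u^T(A-\rho(A)I)v|=|(u-u_A)^T(A-\rho(A)I)(v-v_A)|\le CK\delta^2 .$$
Also $|u^T(B'-A)v|\le K\mathcal E_d$ and $u^Tv\ge cK$. Since $\tilde\rho=u^TB'v/u^Tv$, we conclude that $|\tilde\rho-\rho(A)|\le C\mathcal E_d$.

Now estimate the numerator and denominator of $\tilde\rho$ by Lemma 7, using $2L+1$ Poisson samples. Any $k$ consecutive factors have total degree at most $(k+1)d/2$. So for $n=\omega(K^{2-2/d})$,
$$\psi_{\mathcal I}=O\big((K^2\lambda^d)^{-(k+1)/2}\big)=o(1).$$
The ratio of the two estimates is therefore $\tilde\rho+o(1)$ whp. Truncate it below at 1, recalling that $\rho(A)\ge1$, and substitute it into (1). Lemma 2 completes the proof. □

### E. Large Transition Probabilities

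We now prove Theorem 3. Here $b=K^s$ and $\varepsilon$ is fixed.

*1) Upper bounds.* Let $n$ be a large multiple of $K^2\log K$. Whp every state is left at least $an/(2K)$ times. Apply Chernoff's bound to the successor lists, with a union bound over the entries and over the possible numbers of visits. Every empirical transition probability then has relative error below any prescribed constant. Since $\rho$ is monotone, the plug-in estimator has accuracy $\varepsilon$. So the exponent is at most 2, as in [11].

Now let $\alpha$ be an integer and put $R=(b/a)^\alpha$. By (2), for a suitable $L=O(\log K)$ it suffices to estimate $m_L(A)$ within a factor 2.

For $1\le r\le\alpha$, $y>0$ and $0<\eta'\le1$, we have $y^r\le\eta'+\eta'^{\,1-\alpha}y^\alpha$. Apply this to $y=1/(\lambda w)$ in (3), with $\eta'$ a small multiple of $1/L$. Lemma 7 then applies to $U^t=W^{\diamond\alpha}$ with
$$\eta=\frac1{100L},\qquad\Lambda_t=\Lambda=O(L^{\alpha-1}\lambda^{-\alpha}).$$
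Take $\lambda$ to be a large multiple of $L(K^{-1/\alpha}+b^2K^{-2/\alpha})$. Then $2\Lambda/K\le1/2$, and
$$\sum_{\mathcal I}\psi_{\mathcal I}\le\frac{4LR^2\Lambda}{K^2}\le\frac1{100}.$$
By Chebyshev's inequality, $|\hat Z-Z|\le Z/2$ with probability at least $0.9$. Lemma 3a gives
$$n^*(K,\varepsilon)=O\big((K^{2-1/\alpha}+b^2K^{2-2/\alpha})\log^2K\big).$$

*2) The lower bound $2-1/\alpha$ for integer orders.* In Section III-B, take $g$ to be the indicator of $z=(1,\dots,1)$. Then $G_\sigma(x,y)=1$ exactly when $y=(1,x_1,\dots,x_{\ell-2})$ and $x_{\ell-1}=\sigma$.

For $\sigma=+1$ the all-ones label has a loop, so $\rho_+\ge2^{1-\ell}h$. For $\sigma=-1$, every walk of length $\ell-1$ ends at the all-ones label, which has no successor. So $G_-$ is nilpotent, and $\rho_-/h\to0$ as $h\to\infty$ by continuity of $\rho$.

For each $\ell$ we can therefore choose constants $h$ and $b_\ell$ such that $\rho_+\ge2\rho_-$ and (5) is a law on $(a,b_\ell)$. For large $K$ we have $b_\ell\le K^s$. By (6), the exponent is at least $\beta_\ell$ whenever $\varepsilon<\frac{\log2}{2(\alpha-1)}$. Now let $\ell\to\infty$.

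*3) The lower bound $2-2/\alpha+2s$ for integer orders.* The class grows with $s$, so it suffices to treat $s\le1/\alpha$. Fix $\nu_0,\nu_1$ as in (5), supported in $(a,2)$. Put $T=\log K$, and choose disjoint sets of states with
$$|V_1|=|V_2|=\lceil T^3K/b^\alpha\rceil,\qquad|V_3|=|V_4|=\lceil K/(Tb)\rceil .$$
Let $V_0$ contain the remaining states. For $\tau\in\{0,1\}$, define
$$W_{ij}=\begin{cases}\text{iid from }\nu_\tau&\text{on }V_1\times V_2,\\ b&\text{on }V_2\times V_3\text{ and }V_4\times V_1,\\ b^{2/\alpha}&\text{on }V_3\times V_4,\\ 1&\text{elsewhere.}\end{cases}$$

We check the conditions of Lemma 4. Since $\alpha\ge2$, all row averages are $1+o(1)$, and those of rows outside $V_1$ are at least 1. So the normalized matrix $M$ lies in $\mathcal M_K(a,b)$ for large $K$.

Let $E$ be the restriction of $M$ to the three heavy blocks. Then $M\le\frac3K\mathbf 1\mathbf 1^T+E$ entrywise, $E^4=0$, and the column sums of $E$ are $o(1)$. Iterating $M^{k+1}\le\frac3K\mathbf 1\mathbf 1^T+M^kE$ shows that $M^4$ has entries at most $12/K$.

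Let $\mu_\tau=\mu+\tau h$ and $A=W^{\diamond\alpha}/K$. Consider the four blocks along the cycle $V_1\to V_2\to V_3\to V_4\to V_1$. Up to factors $1+o(1)$, their row sums in $A$ are
$$\mu_\tau T^3/b^\alpha,\qquad b^{\alpha-1}/T,\qquad b/T,\qquad T^3 .$$
The first holds whp for all rows by Hoeffding's inequality, since $|V_2|\ge\log^3K$. The product of the four values is $r^4$, where $r=\mu_\tau^{1/4}T$.

Let $v$ take the following values on $V_0,\dots,V_4$:
$$1/\mu_\tau,\qquad1,\qquad b^\alpha T/r^3,\qquad bT^2/r^2,\qquad T^3/r .$$
Then $\frac1K\sum_{j\in V_2}v_j=(1+o(1))\,r/\mu_\tau$ and $\frac1K\sum_{j\notin V_2}v_j=O(1)$. Consequently:

- for $i\in V_0\cup V_1$, we have $(Av)_i=(1+o(1))\,rv_i+O(1)$, and $r\to\infty$;
- for $i\in V_2\cup V_3\cup V_4$, we have $(Av)_i=(1+o(1))\,rv_i+O(r)$, and $v_i\to\infty$.

By the Collatz–Wielandt bounds, $\rho(A)=(1+o(1))\mu_\tau^{1/4}T$. The gap in Lemma 4 is thus $\gamma=\frac14\log(1+h/\mu)$, which depends only on $\alpha$ and $a$.

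By (4), the two Poisson samples are at distance $O(|V_1||V_2|\lambda^\alpha)$. This is $o(1)$ when $n=o(b^2K^{2-2/\alpha}T^{-6/\alpha})$, which proves the bound.

*4) The lower bound 2 for non-integer orders.* We use geometric nodes, as Wang does in [16, Lemma 3.1]. Fix an integer $d>\alpha+1$, and let $\Delta_j$ be the masses of the divided difference on $1,T,\dots,T^d$.

As $T\to\infty$ we have $|\Delta_{j+1}/\Delta_j|\sim T^{-j}$. So consecutive terms $|\Delta_j|T^{\alpha j}$ have ratio asymptotic to $T^{\alpha-j}$. Since $\alpha$ is not an integer, the term $j=\lceil\alpha\rceil$ dominates all others. For a large constant $T$, the normalized positive and negative parts of $\Delta$ are therefore laws with equal moments below order $d$ and $\alpha$-th moments in ratio at least 3.

Dilate both laws by a large factor $t$. Then mix each with a point mass at $(1+a)/2$ so that the mean is 1. The dilated laws receive the same weight, of order $1/t$, so they contribute order $t^{\alpha-1}$ to the $\alpha$-th moments. For a large constant $t$, the ratio of these moments is still at least 2.

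The resulting laws have compact support in $(a,\infty)$, independent of $K$. The argument with iid entries in Section III-C2 applies to them. It shows that no accuracy $\varepsilon<\frac{\log2}{2(\alpha-1)}$ is achievable with $n=o(K^{2-2/d})$. Since $d$ is arbitrary, this completes the proof of Theorem 3. □

## IV. Conclusions

For chains with transition probabilities at least $a/K$ and small fixed accuracy, the plug-in exponent 2 is optimal at every finite order $\alpha>1$. Under the further bound $K^{s-1}$ on the transition probabilities, with $s>0$, the exponent $2-1/\alpha$ of [11] is tight exactly when $\alpha$ is an integer and $s\le1/(2\alpha)$. When all transition probabilities are $\Theta(1/K)$, the exponent depends on the accuracy, and we have found its asymptotics with the leading constant.

We have not determined the factors $K^{o(1)}$ in Theorem 3, nor whether the limiting error drops at every one of the exponents $\beta_\ell$.
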